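\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\SCM}{\mathfrak{C}}
\newcommand{\tI}{\hat{\tau}^{\textrm{IPE}}}
\newcommand{\tC}{\hat{\tau}^{\textrm{C-IPE}}}
\newcommand{\gh}{\hat{\gamma}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Variance Bound for Prescription Effect\\
Estimation under Low Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Individual Prescription Effect (IPE) measures the benefit of offering a
treatment to someone who may not take it. Rahier et al.\ estimate it by the
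product of a compliance rate and a treatment effect. Their main result bounds
the asymptotic standard deviation of this product relative to that of a
difference in means. We give a short proof of this bound. After centering the
outcomes, the product is an i.i.d.\ average minus a conditionally centered
term, and its variance can be compared term by term with that of the difference
in means. The comparison holds for all non-zero group sizes and gives a smaller
constant: the variance ratio is at most the probability that a prescribed
individual with a positive outcome took the treatment.
\end{abstract}

\section{Introduction}

In clinical trials and in online advertising, the experimenter decides who is
\emph{prescribed} a treatment ($P=1$) but not who \emph{takes} it ($T=1$). For a
binary outcome $Y$, covariates $X$ and a randomized prescription, the value of
that decision is the Individual Prescription Effect (IPE)
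\begin{equation}
\tau(x)=\E[Y\mid X=x,P=1]-\E[Y\mid X=x,P=0].
\end{equation}

When the compliance probability $\gamma$ is small, the difference in means $\tI$
is mostly noise. \citet{rahier} replace it by a compliance-aware estimator
$\tC$, and their main theorem (Proposition~3 of the arXiv version, to which we
refer throughout) quantifies the gain. For $n$ i.i.d.\ samples from one stratum
and $\Pb(P=1)=1/2$, it states that
\begin{equation}\label{eq:target}
\lim_{n\to\infty}\frac{\sd(\tC)}{\sd(\tI)}
\le\sqrt{\frac{2(1+\beta)}{(1-p_1)(2+\alpha)}\,\gamma},
\end{equation}
where $p_1$ is the outcome rate under prescription, and $\alpha,\beta>0$ are the
relative effects of prescription and of intake.

Their proof expands both variances over several pages, takes limits, and then
bounds the numerator and the denominator separately. Most of this work can be
avoided. The variance of $\tI$ is a sum of two terms, one for each group. A
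single identity, Equation~\eqref{eq:key}, splits the variance of $\tC$ into two
matching terms, and each pair is compared in one line. This note contributes the
following.
\begin{enumerate}
\item A two-term decomposition of $\tC$ and of its variance
(Section~\ref{ssec:basic})
\item A finite-sample bound on the variance ratio (Section~\ref{ssec:finite})
\item A proof of~\eqref{eq:target}, including the existence of the limit, with a
smaller constant and for any prescription probability (Section~\ref{ssec:asympt})
\end{enumerate}

\section{Related work}

Three lines of research bear on this note: variance reduction through mediators,
experiments with non-compliance, and variance bounds for the IPE itself.

First, the principle that a complete mediator improves the precision of an
estimated effect goes back at least to \citet{cox}, in linear regression. It was
developed by \citet{ramsahai} and by \citet{hayashi}, who also cover discrete
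models, and \citet{gupta} give finite-sample comparisons in linear Gaussian
models. The qualitative superiority of $\tC$ is an instance of this principle,
and we claim no novelty for it.

Next, in trials with non-compliance, \citet{little} compare the precision of
as-treated and instrumental variable estimators. In our setting these are $\tC$
and $\tI$ divided by the empirical compliance. In online experimentation,
\citet{deng} recall the rule of thumb that using exposure information multiplies
the variance by roughly the exposure rate, and they obtain such gains by
subtracting a mean-zero term built from unexposed units.

Finally, the closest work is that of \citet{rahier}. The model, the estimator
and Proposition~\ref{prop:law} are theirs. So are the use of the law of total
variance in this problem and, for $\Pb(P=1)=1/2$, the limits
in~\eqref{eq:limits}. \citet{chen} follow the same scheme of separate asymptotic
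bounds for a front-door estimator, and we know of no other proof
of~\eqref{eq:target}. Our argument differs in two places. We condition on the
\emph{outcomes of the treated} as well as on prescriptions and intakes, which
merges the fluctuations of compliance and of treated outcomes into one i.i.d.\
average. We also compare the two variances with each other before taking any
limit.

\section{Framework}

\subsection{Non-compliance setting}

We work in the structural causal model $\SCM$ of \citet{rahier}:
\begin{equation}\label{eq:scm}
P=N_P,\quad U=N_U,\quad X=f_X(U,N_X),\quad T=f_T(X,N_T)\,P,\quad
Y=f_Y(X,T,U,N_Y).
\end{equation}
The five noise variables are independent, $U$ is unobserved, the variables
$P,T,Y$ take values in $\{0,1\}$, and $\pi=\Pb(P=1)\in(0,1)$.

\medskip
\noindent\textbf{Notations}. We fix a covariate value $x_0$. Unless stated
otherwise, all probabilities are conditional on $X=x_0$. For $j\in\{0,1\}$, let
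\[
p_j=\Pb(Y=1\mid P=j),\qquad q_j=\Pb\big(f_Y(x_0,j,U,N_Y)=1\big),\qquad
v_j=p_j(1-p_j).
\]
Thus $q_j$ is the outcome rate under $do(T=j)$. The compliance is
$\gamma=\Pb(T=1\mid P=1)$ and the IPE is $\tau=p_1-p_0$.

\subsection{The IPE within a stratum}

The next proposition collects everything we need from the causal model.

\begin{prop}\label{prop:law}
Under $\SCM$, the prescription $P$ is Bernoulli$(\pi)$ within the stratum, and
\begin{equation}\label{eq:law}
T\le P,\qquad \Pb(Y=1\mid P,T)=q_T .
\end{equation}
Consequently,
\begin{equation}\label{eq:means}
p_0=q_0,\qquad p_1=(1-\gamma)q_0+\gamma q_1,\qquad \tau=\gamma(q_1-q_0).
\end{equation}
\end{prop}

All proofs are in the appendix. The relative effects are
$\alpha=(p_1-p_0)/p_0$ and $\beta=(q_1-q_0)/q_0$. As in~\eqref{eq:target}, we
assume that they are defined and positive. By~\eqref{eq:means}, we then have
$\gamma>0$ and
\begin{equation}\label{eq:order}
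0<q_0=p_0<p_1\le q_1\le 1 .
\end{equation}
Our bounds are expressed with the constant
\begin{equation}\label{eq:rho}
\rho=\frac{\gamma q_1}{p_1}=\frac{1+\beta}{1+\alpha}\,\gamma .
\end{equation}
Bayes' rule gives $\rho=\Pb(T=1\mid P=1,Y=1)\le1$, and~\eqref{eq:order} gives
$\rho\ge\gamma$.

\section{Proposed Approach}

\subsection{Estimators and basic decomposition}\label{ssec:basic}

\noindent\textbf{Single-stratum setting}. Let $(P_i,T_i,Y_i)_{1\le i\le n}$ be
i.i.d.\ samples from the stratum. There are $n_1=\sum_iP_i$ prescribed
individuals, $n_0=n-n_1$ controls, and $m=\sum_iT_i\le n_1$ treated individuals.
Let $\hat p_j$ and $\hat q_j$ be the averages of $Y_i$ over $\{i:P_i=j\}$ and
$\{i:T_i=j\}$, and let $\gh=m/n_1$. As in \citet{rahier}, a ratio with zero
denominator is set to $0$. The two estimators are
\[
\tI=\hat p_1-\hat p_0,\qquad \tC=\gh\,(\hat q_1-\hat q_0).
\]

\noindent\textbf{Notations}. We write $\E_*$ and $\Var_*$ for the mean and
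variance given the prescriptions $P_1,\dots,P_n$.

\medskip
Suppose $n_0,n_1\ge1$. Subtracting $q_0$ from both $\hat q_1$ and $\hat q_0$
gives
\begin{equation}\label{eq:key}
\tC=\underbrace{\frac1{n_1}\sum_{i:P_i=1}T_i(Y_i-q_0)}_{A}
\;-\;\gh\,(\hat q_0-q_0).
\end{equation}
This also holds if $m=0$, when both sides vanish. The term $A$ is an ordinary
average over the prescribed group, and the other term is centered once
everything but the untreated outcomes is known. The variance follows.

\begin{lem}\label{lem:var}
If $n_0,n_1\ge1$, then $\E_*[\tI]=\E_*[\tC]=\tau$ and
\begin{equation}\label{eq:var}
\Var_*(\tI)=\frac{v_1}{n_1}+\frac{v_0}{n_0},\qquad
\Var_*(\tC)=\frac{v_1-(1-\gamma)v_0}{n_1}
+v_0\,\E_*\!\left[\frac{\gh^2}{n-m}\right].
\end{equation}
\end{lem}

In words, $\tC$ removes the noise of the non-compliers from the prescribed
group, and its error on the baseline rate is scaled down by $\gh$.

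\subsection{Finite-sample variance properties}\label{ssec:finite}

Each term of the second variance in~\eqref{eq:var} is at most $\rho$ times the
corresponding term of the first, which gives the following.

\begin{prop}\label{prop:finite}
Under $\SCM$ with $\alpha,\beta>0$, whenever $n_0,n_1\ge1$,
\[
\Var_*(\tC)\le\rho\,\Var_*(\tI).
\]
\end{prop}

\subsection{Asymptotic variance properties}\label{ssec:asympt}

Averaging over the prescriptions yields the main result, which concerns the
unconditional standard deviations.

\begin{prop}\label{prop:main}
Under $\SCM$ with $\alpha,\beta>0$ and any $\pi\in(0,1)$, the following limit
exists and satisfies
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\sd(\tC)}{\sd(\tI)}
\;\le\;\sqrt{\frac{1+\beta}{1+\alpha}\,\gamma}
\;\le\;\sqrt{\frac{2(1+\beta)}{(1-p_1)(2+\alpha)}\,\gamma},
\end{equation}
where the last expression is read as $+\infty$ if $p_1=1$.
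\end{prop}

Taking $\pi=1/2$ gives~\eqref{eq:target}. If $\beta\le12$, the middle expression
is at most $\sqrt{13\gamma}$, so the practical bound $4\sqrt\gamma$ of
\citet{rahier} holds without their condition $p_1\le0.05$. Their extension to
larger strata is covered as well.

\begin{remark}\label{rem:strata}
Let $S$ be a set of covariate values with positive probability. Suppose that
merging $S$ into a single value leaves a valid adjustment variable for $(T,Y)$.
Then all the statements above hold conditionally on $X\in S$, with
$q_j=\Pb(Y=1\mid T=j,X\in S)$.
\end{remark}

\section{Numerical Illustration}

Table~\ref{tab:values} compares the two bounds in~\eqref{eq:main} with the exact
limit given by~\eqref{eq:limits}. The entries are evaluations of these formulas,
and no simulation is involved. The bounds are close at very low compliance. At
higher compliance the original bound can exceed $1$, which $\sqrt\rho$ never
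does.

\begin{table}[ht]
\centering
\caption{Limiting Ratio of Standard Deviations for $\pi=1/2$, $q_0=0.1$,
$\beta=3$}
\label{tab:values}
\medskip
\begin{tabular}{lccc}
\toprule
$\gamma$ & Exact limit & $\sqrt\rho$ & Bound~\eqref{eq:target}\\
\midrule
0.01 & 0.134 & 0.197 & 0.210\\
0.1  & 0.400 & 0.555 & 0.632\\
0.5  & 0.753 & 0.894 & 1.234\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

The variance bound of \citet{rahier} follows from one centering identity, two
elementary inequalities and bounded convergence. The same argument gives a
smaller constant and applies to finite and unbalanced experiments. It would be
useful to have a similar comparison (i) under two-sided non-compliance, where
$m\le n_1$ can fail, and (ii) for regression models that share information
between strata.

\appendix
\section{Proofs}

\subsection{Proposition~\ref{prop:law}}

\noindent\textbf{Proof}.
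By~\eqref{eq:scm}, $T\le P$ and $X$ is a function of $(N_U,N_X)$. Given $X=x_0$,
the pair $(P,N_T)$ therefore keeps its distribution and remains independent of
$(U,N_Y)$. It determines $(P,T)$, while $Y=f_Y(x_0,T,U,N_Y)$. This
proves~\eqref{eq:law}. Averaging $q_T$ given $P=0$ and given $P=1$
yields~\eqref{eq:means}. \done

\subsection{Lemma~\ref{lem:var}}

\noindent\textbf{Proof}.
Fix the prescriptions. Then $\hat p_1$ and $\hat p_0$ are independent averages
of $n_1$ and $n_0$ i.i.d.\ Bernoulli variables, with parameters $p_1$ and $p_0$.
This gives the mean and variance of $\tI$.

For $\tC$, condition further on all the $T_i$ and on the outcomes of the
treated. This fixes $A$, $\gh$ and $m$. By~\eqref{eq:law}, $\hat q_0$ is then an
average of $n-m\ge n_0\ge1$ independent Bernoulli$(q_0)$ variables.
By~\eqref{eq:key}, $\tC$ has conditional mean $A$ and conditional variance
$v_0\gh^2/(n-m)$, so that
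\[
\E_*[\tC]=\E_*[A],\qquad
\Var_*(\tC)=\Var_*(A)+v_0\,\E_*\!\left[\frac{\gh^2}{n-m}\right].
\]
Now $A$ is the average of $n_1$ independent copies of $T(Y-q_0)$ given $P=1$,
whose mean is $\gamma(q_1-q_0)=\tau$. Still given $P=1$, write
\[
Y-q_0=T(Y-q_0)+(1-T)(Y-q_0).
\]
The left side has variance $v_1$. The last summand has mean $0$ and variance
$(1-\gamma)v_0$. Its product with the first summand is $0$, so the two are
uncorrelated. Hence $T(Y-q_0)$ has variance $v_1-(1-\gamma)v_0$. \done

\subsection{Proposition~\ref{prop:finite}}

\noindent\textbf{Proof}.
Since $v_0\ge p_0(1-p_1)$ by~\eqref{eq:order}, Equations~\eqref{eq:means}
and~\eqref{eq:rho} give
\[
v_1-(1-\gamma)v_0\le(1-p_1)\big(p_1-(1-\gamma)p_0\big)
=(1-p_1)\,\gamma q_1=\rho\,v_1 .
\]
Since $m\le n_1$, we have $\gh^2\le\gh$ and $n-m\ge n_0$, so
\[
\E_*\!\left[\frac{\gh^2}{n-m}\right]\le\frac{\E_*[\gh]}{n_0}
=\frac{\gamma}{n_0}\le\frac{\rho}{n_0}.
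\]
Insert both inequalities in~\eqref{eq:var}. \done

\subsection{Proposition~\ref{prop:main}}

We use the inequality of \citet{hoeffding}: if $n_1$ is Binomial$(n,\pi)$ and
$\varepsilon>0$, then
$\Pb(|n_1/n-\pi|>\varepsilon)\le2e^{-2n\varepsilon^2}$.

\medskip
\noindent\textbf{Proof}.

\noindent\textbf{1. Removing the conditioning.}
Let $\varepsilon=\frac12\min(\pi,1-\pi)$ and
$G=\{|n_1/n-\pi|\le\varepsilon\}$, so that $\Pb(G^c)=o(1/n)$. On $G$ we have
$n_0,n_1\ge\varepsilon n>0$, and Lemma~\ref{lem:var} applies. Let $\hat\tau$ be
either estimator. It always lies in $[-1,1]$, and $\E_*[\hat\tau]=\tau$ on $G$.
Its bias and the contribution of $G^c$ to its mean squared error are therefore
both $O(\Pb(G^c))$. Hence
\begin{equation}\label{eq:uncond}
n\Var(\hat\tau)=\E\big[\one_G\,n\Var_*(\hat\tau)\big]+o(1),
\end{equation}
and Proposition~\ref{prop:finite} gives $n\Var(\tC)\le\rho\,n\Var(\tI)+o(1)$.

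\medskip
\noindent\textbf{2. Passing to the limit.}
On $G$, the quantities $n/n_1$, $n/n_0$ and $n\gh^2/(n-m)$ are at most
$1/\varepsilon$. Almost surely, $n_1/n\to\pi$, $m/n\to\pi\gamma$ and
$\one_G\to1$. By~\eqref{eq:var}, \eqref{eq:uncond} and bounded convergence,
\begin{equation}\label{eq:limits}
n\Var(\tI)\to\frac{v_1}{\pi}+\frac{v_0}{1-\pi},\qquad
n\Var(\tC)\to\frac{v_1-(1-\gamma)v_0}{\pi}+\frac{\gamma^2v_0}{1-\pi\gamma}.
\end{equation}
The first limit is positive because $0<p_0<1$. The variance ratio therefore
converges, and by Step~1 its limit is at most $\rho$. Taking square roots gives
the first inequality in~\eqref{eq:main}. The second holds because
$(1-p_1)(2+\alpha)\le2(1+\alpha)$. \done

\subsection{Remark~\ref{rem:strata}}

Here probabilities refer to the whole population, and $p_j(\cdot)$, $q_j(\cdot)$
denote the rates in a given stratum. Validity of the merged covariate $X'$ means
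that $\E[q_j(X)]=\E[\Pb(Y=1\mid T=j,X')]$ for $j=0,1$.

\medskip
\noindent\textbf{Proof}.
The arguments above use $\SCM$ only through Proposition~\ref{prop:law}. Given
$X\in S$, we still have $T\le P$, and $P$ is still Bernoulli$(\pi)$. In the
validity condition for $j=0$, the contributions of $\{X\notin S\}$ to the two
sides cancel, leaving
\[
q_0(S)=\E[q_0(X)\mid X\in S]=\E[p_0(X)\mid X\in S]=p_0(S),
\]
where the last equality uses the independence of $P$ and $X$. Within $S$, the
outcome rate is thus $q_0(S)$ both on $\{T=0\}$ and on its subset $\{P=0\}$. It
is then also $q_0(S)$ on the remainder $\{P=1,T=0\}$, if that event has positive
probability. Since $T=1$ forces $P=1$, this proves~\eqref{eq:law} in $S$,
and~\eqref{eq:means} follows as before. \done

\end{document}
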